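# The Price of Uneven Label Noise for Biased Gaussian Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of Gaussian halfspaces of small bias $p$ when the margin bounds the flip probability but does not determine it. The main example is probit noise whose variance changes arbitrarily with the instance, inside an interval of length $\Delta$. For $\Delta=0$, Mazumdar, Mukherjee and Vardhan (2026) showed that the mean of the minority class recovers the target direction from $\widetilde O(d/p)$ samples. For $0<\Delta<1$, we show that this rare-tail mean comes within angle $\arcsin\sqrt\Delta+o(1)$ of the target, and that a local refinement then learns the halfspace from $\widetilde O(d\,p^{-1/(1-\Delta)})$ samples, in time linear in the size of the data.

Both guarantees are optimal for efficient statistical query (SQ) algorithms. With any smaller exponent, no such algorithm improves on the angle of the rare-tail mean or noticeably outperforms a constant classifier, although $\widetilde O(d/p)$ samples suffice information-theoretically. Polynomial-time SQ learning ends exactly at $\Delta=1$. For logistic noise, any constant uncertainty in the temperature already causes quasi-polynomial hardness. As an application, we determine the value of a curriculum under Massart noise: after a warm start of correlation $\rho$, the optimal exponent of $1/p$ is $1/\rho^2$.

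## 1 Introduction

Models of annotation error often let the flip probability decay with the distance to the decision boundary. Mazumdar, Mukherjee and Vardhan [1] showed that such decay has algorithmic value. Let $X\sim\mathcal N(0,I_d)$, let $m(x)=\langle w^\star,x\rangle+t$ be the margin, and let $p=\Phi(-t)\ll1$ be the mass of the negative class. If the flip probability is a function $g(|m(x)|)$ that decays even very slowly, then averaging the examples with the rarer label recovers $w^\star$ from $\widetilde O(d/p)$ samples. In contrast, flat noise forces efficient SQ learners to pay a quadratic price in $1/p$ [2], and Massart noise forces a quasi-polynomial one [3].

The model of [1] makes two assumptions at once. The noise decays with the margin, and it is exactly equal at any two points with the same margin. The second assumption is the reason that false negatives cancel in every direction orthogonal to $w^\star$. It is also the less plausible one, since instances differ in difficulty for reasons unrelated to their class. A blurred image is harder to label than a sharp one. Even a little unevenness could matter, because false negatives can outnumber true negatives by a power of $1/p$.

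*This paper asks how much of the advantage of decaying noise remains when points at the same margin need not be equally noisy.*

The answer is sharpest in the heteroscedastic probit model
$$Y=\operatorname{sign}\big(m(X)+\sigma(X)G\big),\qquad \sigma_0\le\sigma(x)\le\sigma_1,$$
where $G$ is an independent standard Gaussian and $\sigma(\cdot)$ is unknown. The exponent of the sample complexity depends only on the *spread* $\Delta=\sigma_1^2-\sigma_0^2$, and it equals $1/(1-\Delta)$. In particular, correcting labels can make learning harder. Under probit noise of scale $\sigma<1$, the direction costs about $d\,p^{-1/(1+\sigma^2)}$ samples [1]. If the noise is only promised to be *at most* that, the cost is about $d\,p^{-1/(1-\sigma^2)}$.

The exponent has a geometric explanation. Suppose that the learner knows a direction at angle $\arcsin\alpha$ from $w^\star$ and slices space along it. In a slice of average margin $u>0$, the unavoidable negative labels have frequency about $e^{-u^2/(2\alpha^2+2\sigma_0^2)}$. An adversary can cover the bulk of that slice with flat noise of rate about $e^{-u^2/(2\sigma_1^2)}$. The flat noise dominates when $\alpha^2<\Delta$, and small ripples in it can then erase the low-degree moments of the slice. The only informative slices are those that reach the boundary. They lie at distance $t/\sqrt{1-\alpha^2}$ from the origin and have mass about $p^{1/(1-\alpha^2)}$.

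### 1.1 Our Results

In this summary, learning means disagreeing with the target on at most a small constant multiple of $p$. Our first result concerns the unmodified estimator of [1].

**Theorem 1.1 (Informal: the rare-tail mean under uneven noise).** *For $\Delta<1$, the rare-tail mean of $\widetilde O(d/p)$ samples gives a direction within angle $\arcsin\sqrt\Delta+o(1)$ of $w^\star$.*

A constant angle is far from the $O(1/t)$ warm start that the refinement routines of [1, 2] require. Algorithm 1 below can start from any constant positive correlation.

**Theorem 1.2 (Informal: halfspace learning).** *For $\Delta<1$, the halfspace can be learned from $N=\widetilde O(d\,p^{-1/(1-\Delta)})$ samples in time $O(dN)$.*

The best earlier guarantee that we know for this class uses $d^{O(\log(1/p))}$ samples [3]. The next result shows that the angle in Theorem 1.1, and the exponents of both $d$ and $1/p$ in Theorem 1.2, are optimal.

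**Theorem 1.3 (Informal: matching lower bounds).** *For $0<\Delta<1$, an SQ algorithm with polynomially many queries needs the precision of $\widetilde\Omega(d)\,p^{-1/(1-\Delta)+o(1)}$ samples to learn, or even to improve the angle $\arcsin\sqrt\Delta$ by a constant. For $\Delta\ge1$, no polynomial precision suffices.*

Noise with heavier tails tolerates no uncertainty in its scale. Take any regularly varying profile of [1] that decays more slowly than every Gaussian. If its scale may vary with the instance by one percent, the SQ complexity becomes $d^{\Omega(\log(1/p))}$ (Theorem 3.5).

**Application to curriculum learning for Massart noise.** The curriculum of [1] passes a warm start from a source stage to a target stage with random classification noise (RCN). We allow a Massart target and a warm start of any constant quality.

**Theorem 1.4 (Informal: the value of a warm start).** *Given a direction of correlation $\rho$ with $w^\star$, a Massart target can be learned to excess risk $\varepsilon$ from $\widetilde O(d/\varepsilon+d\,p^{-1/\rho^2})$ samples. The exponent $1/\rho^2$ is optimal for efficient SQ algorithms.*

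## 2 Technical Preliminaries

**Notation.** The standard normal density and distribution function are $\phi$ and $\Phi$, the letter $Z$ denotes a standard Gaussian, and $u_+=\max\{u,0\}$. The orthonormal Hermite polynomials are $h_0,h_1,\dots$. Noise parameters such as $\sigma_0,\sigma_1$ are fixed. Constants, and the powers of logarithms hidden by $\widetilde O$, may depend on them. For $t\ge1$ we use the Mills bounds
$$t\,\Phi(-t)\le\phi(t)\le2t\,\Phi(-t).$$

**Gaussian halfspace model.** The target is $f^\star=\operatorname{sign}(m)$, with $\|w^\star\|=1$ and $t\ge1$. We write
$$\eta(x)=\mathbb P(Y\ne f^\star(x)\mid X=x),\qquad p_-=\mathbb P(Y=-1).$$
The *rare-tail estimator* [1, Algorithm 1] averages the examples that carry the rarer label, normalizes the average, and multiplies it by that label. It has no parameters. Our complete learners are given the noise bounds and a number $\underline p\le p$ with $p=O(\underline p)$. We put $\bar t=\sqrt{2\log(1/\underline p)}\ge t$.

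**Risk and disagreement.** Let $\operatorname{err}(f)=\mathbb P(f(X)\ne Y)$ and $\operatorname{dis}(f)=\mathbb P(f(X)\ne f^\star(X))$. Then
$$\operatorname{err}(f)-\operatorname{err}(f^\star)=\mathbb E\big[(1-2\eta(X))\mathbf 1\{f\ne f^\star\}\big]\le\operatorname{dis}(f).$$
The constant classifier $f_+\equiv+1$ has disagreement $p$.

**Lemma 2.1 ([1, Lemma 2.1]).** *There are universal $c_0,C_0>0$ such that every unit vector $w$ with $\theta=\angle(w,w^\star)\le c_0/t$ satisfies $\operatorname{dis}(\operatorname{sign}(\langle w,\cdot\rangle+t))\le C_0\theta\phi(t)$.*

**Statistical queries.** A query is a function $\psi(x,y)\in[0,1]$. If its mean is $\pi$, the oracle $\mathrm{VSTAT}(N)$ of [4] returns any number within $\max\{1/N,\sqrt{\pi(1-\pi)/N}\}$ of $\pi$. This models the precision of $N$ samples.

### 2.1 Noise Families

**Definition 2.2 (Sandwiched noise).** Let $g_0\le g_1$ be nonincreasing functions from $[0,\infty)$ to $[0,1/2]$, with $g_1(u)\to0$ as $u\to\infty$. The noise is *$(g_0,g_1)$-sandwiched* if $g_0(|m(x)|)\le\eta(x)\le g_1(|m(x)|)$ for almost every $x$.

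**Heteroscedastic probit noise.** This is the case $g_i(u)=\Phi(-u/\sigma_i)$, where $0\le\sigma_0\le\sigma_1$ and $\sigma_1>0$. If $\sigma_0=0$, we take $g_0\equiv0$ and read $\Phi(-m/0)$ as $\mathbf 1\{m<0\}$.

**Regularly varying profiles.** Following [1, Definition 2.2], a nonincreasing profile $g$ is *regularly varying* if it is absolutely continuous, tends to $0$, and satisfies
$$-g'(u)\ge \frac{c\,g(u)}{(1+u)\log^C(e+u)}$$
for some constants $c>0$, $C\ge0$ and almost every $u\ge1$.

## 3 Overview of Techniques

**An ellipsoid in place of symmetry.** Under uneven noise, the minority mean $\mu=\mathbb E[X\mid Y=-1]$ need not be parallel to $w^\star$. It is still confined by two costs. Points far from the origin are rare, and points far on the positive side of the boundary are rarely flipped. These costs add, which gives
$$\|\mu\|^2+\frac{m(\mu)_+^2}{\sigma_1^2}\le2\log\frac1{p_-}.\tag{1}$$

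**Theorem 3.1 (Direction recovery).** *Assume heteroscedastic probit noise with $\Delta<1$ and $p$ sufficiently small. Let $p_0=\Phi(-t/\sqrt{1+\sigma_0^2})\ge p$. From $O(t^4(d+\log(1/\delta))/p_0)$ samples, with probability at least $1-\delta$, the rare-tail estimator returns $\widehat w$ with*
$$\langle\widehat w,w^\star\rangle\ge\sqrt{1-\Delta-O(t^{-2}\log t)}.$$

*Proof sketch.* The lower profile guarantees $p_-\ge p_0/2$, so the right side of (1) is at most about $t^2/(1+\sigma_0^2)$. The resulting region excludes the origin exactly when $\Delta<1$. It then lies in the cone of half-angle $\arcsin\sqrt\Delta$ around $-w^\star$. Appendix B.1 has the details. ∎

**Refinement from an anchor.** If $\langle w_0,w^\star\rangle\ge\rho$ and $B\ge t/\rho$, then the point $-Bw_0$ has nonpositive margin. We search only among the halfspaces $\operatorname{sign}(\langle a,x\rangle+B)$ that separate this anchor from the origin. The constraint is convex in $a$, and it keeps every candidate boundary within distance $B$ of the origin. A thin band around the boundary is therefore hit about once in $e^{B^2/2}$ samples.

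> **Algorithm 1: Anchored band descent**
>
> **Input:** a unit vector $w_0$, a reach $B\ge1$, a noise gap $\kappa\in(0,1]$, a final radius $r_*$, and a batch size.
>
> 1. Let $K=\{a:\langle a,w_0\rangle\ge1,\ \|a\|\le B\}$. Set $a\leftarrow w_0$ and $r\leftarrow2B$.
> 2. While $r>r_*$, repeat (a) and (b) $\lceil(80B/\kappa)^2\rceil$ times, and then set $r\leftarrow3r/4$.
>    - (a) Draw a fresh batch. Let $\widehat V$ be the average of $YX$ over its examples with $|\langle a,X\rangle+B|\le\kappa r/(100B)$.
>    - (b) Replace $a$ by the Euclidean projection of $a+\frac{\kappa r}{160B^2}\widehat V$ onto $K$.
> 3. Return $\widehat f(x)=\operatorname{sign}(\langle a,x\rangle+B)$.

**Proposition 3.2 (Refinement).** *Let $\xi\in(0,1)$ and $r_*=c_1\xi/B^2$, for a small universal $c_1>0$. Suppose that $B\langle w_0,w^\star\rangle\ge t$, that $\eta\le1/2$ everywhere, and that $1-2\eta(x)\ge\kappa$ whenever $|m(x)|\ge r_*/(5B)$. Then Algorithm 1 achieves $\operatorname{dis}(\widehat f)\le\xi p$ with probability at least $1-\delta$, using*
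$$N=\widetilde O\Big(B^8\kappa^{-5}\,(d+\log(1/\delta))\Big(e^{B^2/2}+\frac1{\xi p}\Big)\Big)$$
*samples and $O(dN)$ time.*

Taking $w_0$ to be the rare-tail direction gives the learner.

**Theorem 3.3 (Halfspace learning).** *In the setting of Theorem 3.1, for every $\xi\in(0,1)$, the rare-tail estimator followed by Algorithm 1 achieves disagreement and excess risk at most $\xi p$ with probability at least $1-\delta$. It uses*
$$N=\widetilde O\big(\xi^{-6}(d+\log(1/\delta))\,p^{-1/(1-\Delta)}\big)$$
*samples and $O(dN)$ time. For constant $\xi$, it can be run with $\widetilde O(d)$ queries to $\mathrm{VSTAT}(\widetilde O(d\,p^{-1/(1-\Delta)}))$.*

Without a limit on running time, $\widetilde O(d/p)$ samples suffice for every $\Delta$ and constant $\xi$ (Proposition B.2).

**Hiding the remaining direction.** We say that an SQ algorithm *fails* if there are an instance of bias $p$ and a valid oracle on which, with probability at least $0.9$, its classifier satisfies
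$$\operatorname{dis}(\widehat f)\ge p-p^{1+c}\qquad\text{and}\qquad\operatorname{err}(\widehat f)\ge\operatorname{err}(f_+)-p^{1+c}.\tag{2}$$
Here $c>0$ is a constant, and $\widehat f$ need not be a halfspace. Under heteroscedastic probit noise, the region $m\le-1/t$ alone gives $f_+$ excess risk $\Omega(p/t)$. So a failing algorithm removes only a vanishing fraction of the excess risk of a constant.

**Theorem 3.4 (Lower bounds under heteroscedastic probit noise).** *Fix $\sigma_0<\sigma_1$ and $\zeta>0$. There are $c,R_0>0$ such that the following holds for all sufficiently small $p$. Consider a possibly randomized algorithm that makes $Q$ queries to $\mathrm{VSTAT}(N)$, and suppose that*
$$R:=\frac{d}{\log(Q/p)}\ge R_0.$$

1. *If $\Delta<1$ and $N\le R\,p^{-1/(1-\Delta)+\zeta}$, the algorithm fails. If it also outputs a unit vector $\widehat w$, then on the same event $\langle\widehat w,w^\star\rangle\le\sqrt{1-\Delta}+\zeta$.*
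2. *If $\Delta=1$ and $N\le R\,p^{-1/\zeta}$, the algorithm fails.*
3. *If $\Delta>1$ and $N\le R^{c\log(1/p)}$, the algorithm fails.*

For polynomial $Q$ we have $R=\widetilde\Omega(d)$, and the theorem applies once $d$ exceeds a constant multiple of $\log(1/p)$. Part 2 with $d=\lceil1/p\rceil$ excludes polynomial SQ learners at $\Delta=1$.

*Proof sketch.* Take $w^\star=(\rho,\alpha v)$, with $\rho^2+\alpha^2=1$, $\alpha^2<\Delta$, and $v$ a random unit vector. In each slice $x_1=s$ whose average margin is at least a small multiple of $t$, we choose the noise so that $\Omega(t^2)$ Hermite coefficients along $v$ vanish. The other slices have total mass about $p^{1/\rho^2}$. A fixed query captures only about a $1/R$ fraction of their squared signal, by concentration on the sphere. Appendix C has the proof. ∎

**Heavier tails.** Regular variation is what makes an exact profile easy in [1]. It also separates $g(u)$ from $g(\Lambda u)$, and this gap is enough for the construction.

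**Theorem 3.5 (No tolerance beyond Gaussian tails).** *Let $g>0$ be regularly varying with $\log(1/g(u))=o(u^2)$, and fix $\Lambda>1$. Then part 3 of Theorem 3.4 holds for noise sandwiched between $g_0(u)=g(\Lambda u)$ and $g_1(u)=g(u)$.*

This includes logistic, exponential and polynomial profiles.

## 4 Applications to Curriculum Learning

**The cost.** Under Massart noise, the only promise is that $\eta(x)\le\bar\eta$ for a constant $\bar\eta<1/2$. From such samples alone, biased halfspaces have SQ complexity $d^{\Theta(\log(1/p))}$ [3].

**A curriculum with an imperfect source.** In the two-stage model of [1, Definition 4.1], source and target share the marginal and the halfspace, and the learner retains a summary of the source samples. We take this summary to be a unit vector $w_0$.

**Theorem 4.1 (Massart target with a warm start).** *Fix $\bar\eta\in(0,1/2)$.*

1. *Suppose that the learner is given $w_0$ and $\rho$ with $\langle w_0,w^\star\rangle\ge\rho=\Omega(1)$. For $\varepsilon<p$, Algorithm 1 reaches excess risk $\varepsilon$ with probability at least $1-\delta$ from*
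$$N=\widetilde O\big((d+\log(1/\delta))(1/\varepsilon+p^{-1/\rho^2})\big)$$
*target samples, in time $O(dN)$.*
2. *Fix $\rho\in(0,1)$ and $\zeta>0$. For $p$ sufficiently small and $R=d/\log(Q/p)$ sufficiently large, every algorithm making $Q$ queries to $\mathrm{VSTAT}(R\,p^{-1/\rho^2+\zeta})$ fails, even when given $w_0$ with $\langle w_0,w^\star\rangle=\rho$.*

**Remark 4.2 (Comparison with earlier learners).** For a source with an exact regularly varying profile, [1, Theorem 3.1] gives angle at most $1/t$ from $\widetilde O(d/p)$ samples. Then $\rho=1-O(1/\log(1/p))$ and $p^{-1/\rho^2}=O(1/p)$. The curriculum of [1] thus extends from RCN to all Massart targets, and its additive $1/\varepsilon^2$ term disappears. Their learner needs the exact noise rate. Ours needs an upper bound on it and a constant-factor estimate of $p$.

| Target noise | Side information | Target samples | Reference |
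|---|---|---|---|
| RCN | none | $\widetilde O(d/\varepsilon+d/p^2)$ | [2] |
| RCN | regularly varying source | $\widetilde O(d/\varepsilon+1/\varepsilon^2)$ | [1] |
| Massart | none | $d^{O(\log(1/p))}\operatorname{poly}(1/\varepsilon)$ | [3] |
| Massart | correlation $\rho$ | $\widetilde O(d/\varepsilon+d\,p^{-1/\rho^2})$ | this paper |
| Massart | regularly varying source | $\widetilde O(d/\varepsilon)$ | this paper |

## 5 Limitations and Open Questions

The lower bounds concern SQ algorithms, and they match the upper bounds up to logarithms and a factor $p^{-o(1)}$. We have not optimized the factor $\xi^{-6}$ in Theorem 3.3, which matters when the desired error is much smaller than $p$. At $\Delta=1$ we prove that the complexity is superpolynomial, but we do not determine its order.

The threshold $\Delta=1$ comes from comparing the tail of the noise with the tail of the Gaussian marginal. It would be interesting to find the corresponding comparison for other rotationally invariant marginals.

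## References

1. A. Mazumdar, P. Mukherjee, H. Vardhan. Rare-tail statistics for learning biased Gaussian halfspaces with label noise. arXiv:2611.24181, 2026.
2. I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, N. Zarifis. Near-optimal bounds for learning Gaussian halfspaces with random classification noise. NeurIPS, 2023.
3. I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. STOC, 2022.
4. V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. J. ACM, 2017.
5. C. Manski. Semiparametric analysis of discrete response: asymptotic properties of the maximum score estimator. J. Econometrics, 1985.
6. D. Mukherjee, M. Banerjee, Y. Ritov. Optimal linear discriminators for the discrete choice model in growing dimensions. arXiv:1903.10063.
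7. S. Chen, F. Koehler, A. Moitra, M. Yau. Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. NeurIPS, 2020.
8. G. Chandrasekaran, V. Kontonis, K. Stavropoulos, K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. arXiv:2501.09851.
9. I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Learning halfspaces with Massart noise under structured distributions. COLT, 2020.
10. I. Diakonikolas, D. Kane, S. Liu, N. Zarifis. Efficient testable learning of general halfspaces with adversarial label noise. COLT, 2024.
11. S. Yan, C. Zhang. Revisiting Perceptron: efficient and label-optimal learning of halfspaces. NeurIPS, 2017.
12. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
13. I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
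14. I. Diakonikolas, L. Ren, N. Zarifis. Reliable learning of halfspaces under Gaussian marginals. arXiv:2411.11238.
15. I. Diakonikolas, G. Iakovidis, D. Kane, L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.
16. A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.
17. R. Dudeja, D. Hsu. Statistical query lower bounds for tensor PCA. JMLR, 2021.
18. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Related Work

**Uneven noise.** Binary choice with heteroscedastic errors is the setting of Manski's maximum score estimator [5], whose rates in growing dimension are studied in [6]. Flip probabilities bounded above by a function of the margin appear in the misspecified generalized linear models of [7, 8]. Those learners make no Gaussian assumption, but they compete with the error of the upper profile, which in our regime is much larger than $p$. The strong Massart model of [9] also has a margin-dependent upper bound, for homogeneous halfspaces.

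**Minority means and localization.** The closest algorithmic precedent besides [1] is [10], which follows the minority mean to a point near the boundary and localizes there. That analysis needs the corrupted mass to be much smaller than $p$. Here it can be polynomially larger. Inequality (1) strengthens the classical level-1 inequality (see [12]) by a term for the noise. Perceptron updates in a band are standard for homogeneous Massart halfspaces [9, 11], and [1, 2] use band updates under RCN. Algorithm 1 adds the anchor constraint, which yields the sharp exponent.

**Lower bounds.** Hidden-direction moment matching goes back to [13]. The use of duality to match $\Omega(\log(1/p))$ moments of a biased halfspace is from [3]; see also [14]. We carry it out slice by slice, within a noise budget that vanishes with the margin. Hermite expansions relative to side variables appear in [15, 16], and analyzing each query directly to improve on pairwise correlation bounds is in the spirit of [17].

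## B Learning Under Heteroscedastic Probit Noise

We use one standard concentration bound, obtained from Hoeffding's inequality and a net of the sphere [18, Chapters 2 and 4]. If every unit projection of a random vector in $\mathbb R^d$ has sub-Gaussian norm at most $L$, then the average of $n$ independent copies satisfies
$$\|\text{average}-\text{mean}\|\le CL\sqrt{(d+\log(1/\delta))/n}\tag{3}$$
with probability at least $1-\delta$.

### B.1 The rare-tail mean

Let $q(x)=\mathbb P(Y=-1\mid X=x)$ and $\Gamma(x)=(\|x\|^2+m(x)_+^2/\sigma_1^2)^{1/2}$.

**Lemma B.1 (Ellipsoid bound).** *The minority mean satisfies $\Gamma(\mu)^2\le2\log(1/p_-)$.*

*Proof.* The upper profile gives $q(x)\le\exp(-m(x)_+^2/(2\sigma_1^2))$. The function $F(x)=\langle\mu,x\rangle+m(x)_+^2/(2\sigma_1^2)$ is convex, so Jensen's inequality gives
$$p_-e^{F(\mu)}\le p_-\,\mathbb E[e^{F(X)}\mid Y=-1]=\mathbb E[q(X)e^{F(X)}]\le\mathbb E\,e^{\langle\mu,X\rangle}=e^{\|\mu\|^2/2}.$$
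Take logarithms, and note that $F(\mu)-\|\mu\|^2/2=\Gamma(\mu)^2/2$. ∎

*Proof of Theorem 3.1.* Checking $m<0$ and $m\ge0$ separately shows that $\frac12\Phi(-m/\sigma_0)\le q\le2\Phi(-m/\sigma_1)$. Taking expectations, for small $p$,
$$p_0/2\le p_-\le2\Phi\big(-t/\sqrt{1+\sigma_1^2}\big)\le1/4.$$
By Chernoff bounds, with probability $1-\delta/2$ the rarer label is $-1$ and it occurs at least $Np_0/4$ times among the $N$ samples.

For a unit vector $v$, we have $\mathbb E[e^{\langle v,X\rangle^2/4}\mid Y=-1]\le\sqrt2/p_-$. By Jensen's inequality, the conditional sub-Gaussian norm of $\langle v,X\rangle$ is therefore $O(\sqrt{\log(2/p_-)})=O(t)$. By (3), the empirical minority mean satisfies $\|\widehat\mu-\mu\|\le1/t$ with probability $1-\delta/2$.

The function $\Gamma$ is $O(1)$-Lipschitz. Lemma B.1 and the Mills bounds now give
$$\Gamma(\widehat\mu)^2\le\frac{t^2}{1+\sigma_0^2}+O(\log t).$$
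Since $\Gamma(0)^2=t^2/\sigma_1^2$ and $\sigma_1^2<1+\sigma_0^2$, we have $\widehat\mu\ne0$ for large $t$. Let $\widehat w=-\widehat\mu/\|\widehat\mu\|$ and $\widehat\rho=\langle\widehat w,w^\star\rangle$. By Cauchy–Schwarz,
$$t=m(\widehat\mu)+\widehat\rho\,\|\widehat\mu\|\le\sqrt{\sigma_1^2+\widehat\rho_+^{\,2}}\ \Gamma(\widehat\mu).$$
Hence $\widehat\rho_+^{\,2}\ge1+\sigma_0^2-\sigma_1^2-O(t^{-2}\log t)$, which is positive for large $t$. ∎

### B.2 Anchored band descent

*Proof of Proposition 3.2.* Let $a^\star=(B/t)w^\star$. The hypothesis gives $1\le t\le B$ and $a^\star\in K$. Fix an iterate $a\in K$ and the current radius $r\in(r_*,2B]$. Write
$$D=a^\star-a,\qquad b=\frac B{\|a\|}\in[1,B],\qquad S=\frac{\langle a,X\rangle}{\|a\|},\qquad\gamma=\frac{\kappa r}{100B}\le\frac1{50}.$$
The band is $\mathcal E=\{|S+b|\le\gamma/\|a\|\}$. On it, $1/2\le|S|\le B+1/50$, and the component of $X$ orthogonal to $a$ is an independent standard Gaussian. Thus $V=\mathbb E[YX\mid\mathcal E]$ has norm at most $B+1/50$, and unit projections of $YX$ have conditional sub-Gaussian norm $O(B)$.

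*The population update.* Suppose that $\|D\|\ge r/2$. Decompose $\langle D,X\rangle=D_\parallel S+\|D_\perp\|Z$, with $Z$ independent of $S$. With conditional probability at least $\Phi(-1/2)>0.3$, we have $|Z|\ge1/2$ and the two terms do not have opposite signs. In that case $|\langle D,X\rangle|\ge\|D\|/2\ge r/4$, and so
$$\frac Bt|m(X)|=|\langle a^\star,X\rangle+B|\ge\frac r4-\gamma\ge\frac r5.$$
In particular $|m(X)|\ge r_*/(5B)$, so $1-2\eta(X)\ge\kappa$. Since $\mathbb E[Ym(X)\mid X]=(1-2\eta(X))|m(X)|\ge0$ everywhere,
$$\langle V,D\rangle=\frac Bt\,\mathbb E[Ym(X)\mid\mathcal E]-\mathbb E[Y(\langle a,X\rangle+B)\mid\mathcal E]\ge\frac{0.3\,\kappa r}5-\gamma\ge\frac{\kappa r}{20}.$$

*The induction.* Assume that $\|\widehat V-V\|\le\kappa/40$ at every step, so that $\|\widehat V\|\le2B$. We claim that $\|D\|\le r$ throughout each round of the while loop, and that $\|D\|\le3r/4$ at its end. Initially $\|D\|\le2B$.

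Let $\lambda=\kappa r/(160B^2)$. Projection onto $K$ does not increase the distance to $a^\star$. If $r/2\le\|D\|\le r$, then $\langle\widehat V,D\rangle\ge\kappa r/40$, so the step decreases $\|D\|^2$ by at least
$$\frac{\lambda\kappa r}{20}-4\lambda^2B^2=\Big(\frac{\kappa r}{80B}\Big)^2.$$
If $\|D\|<r/2$, the new distance is at most $r/2+2B\lambda\le3r/4$. Hence the distance stays at most $r$, and once it is at most $3r/4$ it remains so. The displayed decrease forces this within $\lceil(80B/\kappa)^2\rceil$ steps. At termination, $\|D\|\le r_*$.

*The final disagreement.* Since $\|a^\star\|\ge1$, the bound $\|D\|\le r\le1/2$ implies
$$\angle(a,w^\star)\le2r\qquad\text{and}\qquad|b-t|\le2rt.\tag{4}$$
At termination, Lemma 2.1 bounds the disagreement caused by the direction by $2C_0r_*\phi(t)$. Since $2r_*t\le1/t$, moving the threshold from $t$ to $b$ adds at most $2r_*t\,\phi(t-1/t)\le2e\,r_*t\,\phi(t)$. The total is $O(r_*t^2p)$, which is at most $\xi p$ for small $c_1$.

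*Sample size and runtime.* The half of the band nearer to the origin shows that $\mathbb P(\mathcal E)\ge\gamma\phi(b)/B$. If $r\ge1/(2B^2)$, use $\phi(b)\ge\phi(B)$. Otherwise (4) gives $b\le t+1/t$, and so $\phi(b)\ge e^{-3/2}p$. In both cases,
$$\mathbb P(\mathcal E)=\Omega\big(\kappa B^{-4}\min\{e^{-B^2/2},\,\xi p\}\big).$$
There are $T=O(B^2\kappa^{-2}\log(2B/\xi))$ steps. By (3), each needs $O(B^2\kappa^{-2}(d+\log(T/\delta)))$ examples in its band. Every batch is independent of the current iterate, so a Chernoff bound on the band counts and a union bound over the steps give the stated $N$. The projection onto $K$ is a planar problem in the span of its argument and $w_0$, and takes $O(d)$ time. ∎

*Proof of Theorem 3.3.* By Theorem 3.1, the choice $B^2=\bar t^{\,2}/(1-\Delta)+C\log\bar t$ satisfies $B\langle\widehat w,w^\star\rangle\ge t$ for a large enough constant $C$. It gives $e^{B^2/2}=\widetilde O(p^{-1/(1-\Delta)})$. Apply Proposition 3.2 with $w_0=\widehat w$ and
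$$\kappa=1-2\Phi\big(-r_*/(5B\sigma_1)\big)=\Omega(\xi/B^3).$$

For the SQ version, note that both stages only estimate vectors $\mathbb E[YX\mid\mathcal E]$ to some Euclidean accuracy $\tau$, for events with $\mathbb P(\mathcal E)\ge P$. Clipping $Yx_i$ to $[-L,L]$, with $L=O(\sqrt{\log(d/(\tau P))})$, changes its conditional mean by at most $\tau/(2\sqrt d)$. The queries $\mathbf 1_{\mathcal E}$ and $\mathbf 1_{\mathcal E}(1+\operatorname{clip}(yx_i)/L)/2$ have means at most $\mathbb P(\mathcal E)$. For $N\ge4/P$, their ratio therefore determines the clipped conditional mean to within $O(L/\sqrt{NP})$. So $N=O(dL^2/(\tau^2P))$ suffices, with $d+1$ queries per vector. ∎

### B.3 The information-theoretic rate

**Proposition B.2.** *For any fixed $\sigma_0\le\sigma_1$, disagreement $\xi p$ is achievable with probability $1-\delta$ from $\widetilde O((d+\log(1/\delta))/(\xi^3p))$ samples.*

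*Proof.* Choose $c$ so that $\mathbb P(|m(X)|\le c\xi/t)\le\xi p/2$, and let $\kappa=1-2\Phi(-c\xi/(t\sigma_1))=\Omega(\xi/t)$. Every $f$ with $\operatorname{dis}(f)>\xi p$ has excess risk at least $\kappa\operatorname{dis}(f)/2$.

By Lemma 2.1, a net of directions and a grid of thresholds in $[0,\bar t\,]$ give a class of log-cardinality $\widetilde O(d)$ that contains some $f_0$ with $\operatorname{dis}(f_0)\le\kappa\xi p/4$. For $f$ as above, the difference of the losses of $f$ and $f_0$ has mean at least $\kappa\operatorname{dis}(f)/4$ and second moment at most $2\operatorname{dis}(f)$. By Bernstein's inequality, $f$ does as well as $f_0$ on the sample with probability $\exp(-\Omega(N\kappa^2\xi p))$. A union bound shows that empirical risk minimization over this class succeeds. ∎

## C Statistical Query Lower Bounds

### C.1 Room for flat noise

Let $q^\circ(m)$ be the probability of the label $-1$ under the lower profile. Thus $q^\circ(m)=g_0(m)$ for $m\ge0$, and $q^\circ(m)=1-g_0(-m)$ for $m<0$.

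**Definition C.1 (Masking).** The pair $(g_0,g_1)$ *masks* $\alpha\in(0,1]$ if there are constants $\beta\in(0,1)$ and $c,A>0$, and a function $\nu(u)$, such that for all large $u$,
$$g_0((1-\beta)u)\le(1-1/u)\,\nu(u),\qquad(1+1/u)\,\nu(u)\le g_1((1+\beta)u),\tag{5}$$
$$\nu(u)\ge e^{-Au^2},\qquad\mathbb E\big[q^\circ(u+\alpha Z)\mathbf 1\{|Z|>\beta u\}\big]\le\nu(u)\,e^{-cu^2}.\tag{6}$$

**Lemma C.2.** *Heteroscedastic probit noise masks every $\alpha\in(0,1]$ with $\alpha^2<\Delta$. The pair in Theorem 3.5 masks $\alpha=1$.*

*Proof.* In the probit case, choose $\theta$ with $1/\sigma_1^2<\theta<1/(\alpha^2+\sigma_0^2)$, and put $\nu(u)=e^{-\theta u^2/2}$. Take $\beta$ so small that $(1+\beta)^2<\theta\sigma_1^2$ and $(1-\beta)^2>\theta\sigma_0^2$. Then (5) follows from $\log\Phi(-y)\sim-y^2/2$. Condition (6) follows from
$$\mathbb E\,q^\circ(u+\alpha Z)=\Phi\big(-u/\sqrt{\alpha^2+\sigma_0^2}\big)\le e^{-u^2/(2\alpha^2+2\sigma_0^2)}.$$

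In the second case, put $\nu(u)=g(\sqrt\Lambda\,u)$, and take $\beta$ with $1+\beta<\sqrt\Lambda<(1-\beta)\Lambda$. For fixed $0<y<y'$, integrating the regular variation inequality gives, for large $u$,
$$\log\frac{g(yu)}{g(y'u)}=\Omega(\log^{-C}u)\ge\frac2u.$$
This proves (5). For (6), note that $\nu(u)=e^{-o(u^2)}$, while the expectation is at most $2e^{-\beta^2u^2/2}$. ∎

### C.2 Matching moments in every slice

We use Gaussian hypercontractivity [12, Chapters 9 and 11]: a polynomial $P$ of degree at most $k$ satisfies $\|P\|_r\le(r-1)^{k/2}\|P\|_2$ for $r\ge2$. Together with $\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}$, this gives $\|P\|_2\le3^k\|P\|_1$.

**Lemma C.3.** *Suppose that $(g_0,g_1)$ masks $\alpha$. There is $c_2\in(0,1]$ such that, for every large $u_0$ and $k=\lfloor c_2u_0^2\rfloor$, some measurable function $q(u,z)$ has the following properties.*

1. *Assigning the label $-1$ with probability $q(u,z)$ at margin $u+\alpha z$ gives $(g_0,g_1)$-sandwiched noise.*
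2. *$\mathbb E[q(u,Z)h_j(Z)]=0$ for all $u\ge u_0$ and $1\le j\le k$.*

*Proof.* For $u<u_0$, set $q(u,z)=q^\circ(u+\alpha z)$. For larger $u$, we flatten this function on a window and then correct its moments.

*Bounded dual functions.* Let $I=[-\beta u_0,\beta u_0]$. For $P$ of degree at most $k$, Cauchy–Schwarz gives
$$\mathbb E[|P(Z)|\mathbf 1_I(Z)]\ge\big(3^{-k}-\sqrt2\,e^{-\beta^2u_0^2/4}\big)\|P\|_2\ge\tfrac12\,3^{-k}\|P\|_2,$$
provided that $c_2$ is small and $u_0$ is large. So the functional $P\mapsto\mathbb E[Ph_j]$ has norm at most $2\cdot3^k$ on this subspace of $L^1(I,\phi\,dz)$. By the Hahn–Banach theorem, there are functions $\chi_1,\dots,\chi_k$ supported on $I$ such that
$$|\chi_j|\le2\cdot3^k,\qquad\mathbb E[\chi_jh_i]=\mathbf 1\{i=j\}\quad(0\le i\le k).$$

*The construction.* For $u\ge u_0$, write $\nu=\nu(u)$ and define
$$\Psi_u(z)=(q^\circ(u+\alpha z)-\nu)\,\mathbf 1\{|z|>\beta u\},\qquad q(u,z)=\nu+\Psi_u(z)-\sum_{j=1}^k\mathbb E[\Psi_uh_j]\,\chi_j(z).$$
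Property 2 is immediate. The function is jointly measurable because the $\chi_j$ do not depend on $u$.

*The size of the correction.* We have $|\Psi_u|\le1$. By (6), for some constant $c_3>0$,
$$\mathbb E|\Psi_u|\le\nu\big(e^{-cu^2}+2e^{-\beta^2u^2/2}\big)\le\nu e^{-2c_3u^2}.$$
Take $r=2+A/c_3$. Hölder's inequality, hypercontractivity and $\nu\ge e^{-Au^2}$ give
$$|\mathbb E[\Psi_uh_j]|\le r^{k/2}\big(\nu e^{-2c_3u^2}\big)^{1-1/r}\le r^{k/2}\,\nu\,e^{-c_3u^2}.$$
The sum in the definition of $q$ is therefore bounded by $2k(3\sqrt r)^k\nu e^{-c_3u^2}$. This is at most $\nu/u$ if $c_2\log(3\sqrt r)\le c_3/2$ and $u_0$ is large.

*Admissibility.* For $|z|>\beta u$ we have $q(u,z)=q^\circ(u+\alpha z)$. For $|z|\le\beta u$, the margin lies in $[(1-\beta)u,(1+\beta)u]$, and $|q(u,z)-\nu|\le\nu/u$. Property 1 follows from (5) and the monotonicity of the profiles. ∎

### C.3 The response to one query

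Write $x=(s,x')\in\mathbb R\times\mathbb R^n$, where $n=d-1$. Let $q_s:\mathbb R\to[0,1]$ be a measurable family with $\bar q_s=\mathbb E\,q_s(Z)\in(0,1)$. We define labeled distributions with Gaussian marginal. Under $\mathcal D_v$, where $v\in S^{n-1}$, the label $-1$ has probability $q_s(\langle v,x'\rangle)$. Under $\mathcal D_\emptyset$, it has probability $\bar q_s$.

**Lemma C.4.** *Suppose that $\mathbb E[q_sh_j]=0$ for $1\le j\le k$, for all $s$ outside a set of Gaussian measure $M$. Let $\ell\ge k+1\ge2$ be an integer, and suppose that*
$$\frac1N\ge\frac{C_1kM\ell}n+4\Big(\frac{2e\ell}n\Big)^{(k+1)/2},\tag{7}$$
*for a large universal constant $C_1$. Then, for each fixed query $\psi$ and uniformly random $v$, the value $\mathbb E_{\mathcal D_\emptyset}\psi$ is a valid $\mathrm{VSTAT}(N)$ answer for $\mathcal D_v$ with probability at least $1-4e^{-\ell}$.*

*Proof.* We work in $L^2(\mathcal D_\emptyset)$, where $x'$ is independent of $(s,y)$. Put $J(s,-1)=1/\bar q_s$, $J(s,+1)=-1/(1-\bar q_s)$ and $c_j(s)=\mathbb E[q_sh_j]$. Then
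$$\frac{d\mathcal D_v}{d\mathcal D_\emptyset}-1=\sum_{j\ge1}L_{v,j},\qquad L_{v,j}=J(s,y)\,c_j(s)\,h_j(\langle v,x'\rangle).$$
Terms of different degrees are orthogonal, even for different directions, and
$$\langle L_{v,j},L_{v',j}\rangle=\omega_j\langle v,v'\rangle^j,\qquad\omega_j=\mathbb E_s\frac{c_j(s)^2}{\bar q_s(1-\bar q_s)}.$$
Since $\sum_{j\ge1}c_j(s)^2=\operatorname{Var}q_s(Z)\le\bar q_s(1-\bar q_s)$, we have $\sum_{j\ge1}\omega_j\le1$ and $\sum_{j\le k}\omega_j\le M$.

Let $L_v^{\le}$ and $L_v^{>}$ be the sums over $j\le k$ and $j>k$. Let $\pi$ and $\pi_v$ be the means of $\psi$ under $\mathcal D_\emptyset$ and $\mathcal D_v$. If $\psi$ is almost surely constant, there is nothing to prove. Otherwise set $\psi_0=(\psi-\pi)/\sqrt{\pi(1-\pi)}$. Then $\|\psi_0\|\le1$ and
$$\pi_v-\pi=\sqrt{\pi(1-\pi)}\,\big(\langle\psi_0,L_v^\le\rangle+\langle\psi_0,L_v^>\rangle\big).$$

*Low degrees.* Since $1-y^j\le j(1-y)$ on $[-1,1]$,
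$$\|L_v^\le-L_{v'}^\le\|^2=2\sum_{j\le k}\omega_j(1-\langle v,v'\rangle^j)\le kM\|v-v'\|^2.$$
Moreover, $\|\mathbb E_vL_v^\le\|^2=\sum_{j\le k}\omega_j\mathbb E\langle v,v'\rangle^j\le M/n$. So the function $v\mapsto\langle\psi_0,L_v^\le\rangle$ is $\sqrt{kM}$-Lipschitz, and its mean is at most $\sqrt{M/n}$ in absolute value. A $1$-Lipschitz function on $S^{n-1}$ deviates from its mean by more than $y$ with probability at most $2e^{-cny^2}$ [18, Theorem 5.1.4]. Hence
$$|\langle\psi_0,L_v^\le\rangle|\le C\sqrt{kM\ell/n}$$
with probability at least $1-2e^{-\ell}$.

*High degrees.* Let $\tau_1=(2e\ell/n)^{(k+1)/4}$ and $U=\{v:\langle\psi_0,L_v^>\rangle>\tau_1\}$. Suppose that $U$ has measure at least $e^{-\ell}$. For fixed $v'$ and uniform $v$, we have $\mathbb E\langle v,v'\rangle^{2\ell}\le(2\ell/n)^\ell$. Cauchy–Schwarz and Jensen's inequality then give
$$\tau_1^2<\big\|\mathbb E[L_v^>\mid v\in U]\big\|^2\le\mathbb E\big[|\langle v,v'\rangle|^{k+1}\mid v,v'\in U\big]\le\big(e^\ell(2\ell/n)^\ell\big)^{(k+1)/(2\ell)}=\tau_1^2,$$
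which is a contradiction. The same argument applies to $-\psi_0$. So $|\langle\psi_0,L_v^>\rangle|\le\tau_1$ with probability at least $1-2e^{-\ell}$.

*Validity.* Let $\tau=C\sqrt{kM\ell/n}+\tau_1$ and $E=|\pi_v-\pi|$. On both events,
$$E^2\le\tau^2\pi(1-\pi)\le\tau^2\big(\pi_v(1-\pi_v)+E\big).$$
So either $E\le2\tau^2$ or $E^2\le2\tau^2\pi_v(1-\pi_v)$. By (7), $2\tau^2\le1/N$. ∎

### C.4 From queries to learning

**Proposition C.5.** *Suppose that $(g_0,g_1)$ masks $\alpha$. Let $\rho=\sqrt{1-\alpha^2}$, and fix $\zeta>0$. There are $c,R_0>0$ such that the following holds for small $p$ and $R=d/\log(Q/p)\ge R_0$. An algorithm making $Q$ queries to $\mathrm{VSTAT}(N)$ fails if either*

- *$\rho>0$ and $N\le R\,p^{-1/\rho^2+\zeta}$, or*
- *$\rho=0$ and $N\le R^{c\log(1/p)}$.*

*It fails on a sandwiched instance with $\langle e_1,w^\star\rangle=\rho$. On the same event, its output direction satisfies $\langle\widehat w,w^\star\rangle\le\rho+\zeta$.*

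*Proof.* *The instances.* Let $w^\star=(\rho,\alpha v)$, with $v$ uniform on $S^{n-1}$. If $\rho=0$, set $u_0=t$. Otherwise set $u_0=\zeta't$, where $\zeta'\in(0,1)$ satisfies $(1-\zeta')^2/\rho^2>1/\rho^2-\zeta/2$.

Take $q$ and $k=\Theta(\log(1/p))$ from Lemma C.3, and put $q_s(z)=q(t+\rho s,z)$. Each $\mathcal D_v$ is then a sandwiched instance of bias $p$. We have $\bar q_s\in(0,1)$ because every slice meets both sides of the boundary. The hypothesis of Lemma C.4 holds with $M=0$ if $\rho=0$, and otherwise with
$$M=\Phi\big(-(1-\zeta')t/\rho\big)\le p^{1/\rho^2-\zeta/2}.$$

*The oracle.* Let $\ell=\max\{k+1,\lceil\log(100Q)\rceil\}$. Since $k\le t^2\le2\log(1/p)$, we have $\ell\le3\log(Q/p)$, and so $\ell/n\le6/R$. For $R\ge33^2$, the right side of (7) is at most
$$6C_1kM/R+4R^{-(k+1)/4}.$$
If $\rho=0$, this is at most $R^{-c\log(1/p)}$. If $\rho>0$, each term is at most $p^{1/\rho^2-\zeta}/(2R)$, for small $p$ and large $R_0$. So (7) holds.

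Let the oracle return the $\mathcal D_\emptyset$-mean whenever that answer is valid, and the true mean otherwise. Fix the coins of the algorithm, and run it on the exact $\mathcal D_\emptyset$-means. This determines $Q$ queries and outputs $\widehat w,\widehat f$, none of which depend on $v$. By Lemma C.4, the real run coincides with this one with probability at least $1-4Qe^{-\ell}\ge0.96$.

*The direction.* By Chebyshev's inequality, $\langle\widehat w,w^\star\rangle\le\rho+10/\sqrt n\le\rho+\zeta$ with probability at least $0.99$.

*The classifier.* Identify subsets of $\mathbb R^d$ with events for $X$. Fix $m_0>0$ with $g_1(m_0)\le1/4$, and let
$$F=\{\widehat f=-1\},\qquad H_v=\{m<m_0\},\qquad W=\{t+\rho s<(1-\rho)t/2\}\cup\{\|x'\|^2>4n\}.$$
The first set in $W$ is empty if $\rho=0$. Otherwise it has mass $\Phi(-(1+\rho)t/(2\rho))$, where $(1+\rho)/(2\rho)>1$. The second set has mass at most $e^{-n/2}\le p^2$. Thus $2\,\mathbb P(W)\le p^{1+c}$ for a small constant $c>0$.

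For fixed $x\notin W$ and large $t$, membership in $H_v$ requires $|\langle v,x'\rangle|\ge(1-\rho)t/4$. Over $v$, this has probability at most $64/((1-\rho)t)^2\le1/300$. By Markov's inequality, with probability at least $0.99$ over $v$,
$$\mathbb P(F\cap H_v)\le\mathbb P(W)+\mathbb P(F)/3.$$
Outside $H_v$, the label $-1$ has probability at most $1/4$. Therefore
$$\operatorname{dis}(\widehat f)\ge p+\mathbb P(F)-2\,\mathbb P(F\cap H_v)\ge p-2\,\mathbb P(W),$$
$$\operatorname{err}(\widehat f)-\operatorname{err}(f_+)\ge\tfrac12\mathbb P(F)-\tfrac32\mathbb P(F\cap H_v)\ge-\tfrac32\mathbb P(W).$$
This proves (2). All three events hold with probability at least $0.94$ over $v$ and the coins. Hence they hold with at least that probability for some fixed $v$. ∎

*Proof of Theorems 3.4 and 3.5.* Combine Lemma C.2 with Proposition C.5.

- If $\Delta<1$, choose $\alpha^2<\Delta$ so that $\rho\le\sqrt{1-\Delta}+\zeta/2$ and $1/\rho^2\ge1/(1-\Delta)-\zeta/2$. Apply the proposition with $\zeta/2$.
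- If $\Delta=1$, choose $\alpha<1$ with $1/\rho^2\ge1/\zeta+\zeta$.
- If $\Delta>1$, and for Theorem 3.5, take $\alpha=1$. ∎

## D Results for Curriculum Learning

*Proof of Theorem 4.1.* For part 1, apply Proposition 3.2 with $B=\bar t/\rho$, $\kappa=1-2\bar\eta$ and $\xi=\varepsilon/p$. Then $e^{B^2/2}=\underline p^{-1/\rho^2}=O(p^{-1/\rho^2})$.

For part 2, take $\sigma_0=0$, $\sigma_1=1$ and $\alpha=\sqrt{1-\rho^2}$. By Lemma C.2, Proposition C.5 applies. In its instances, every flip probability is at most $2\nu(u_0)=p^{\Omega(1)}$, so the noise is Massart with bound $\bar\eta$ for small $p$. The vector $w_0=e_1$ has correlation $\rho$ with every target in the family, so giving it to the algorithm reveals nothing about $v$. ∎
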